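# Asymptotically and Minimax Optimal Thompson Sampling for Continuous Risk-Averse Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Tan (2022) proved that the Thompson sampling algorithm $\rho$-MTS is asymptotically optimal for multinomial arms and a class of continuous and dominant risk functionals $\rho$. We show that this guarantee can be combined with the best possible worst-case regret. For every weakly continuous $\rho$ and arbitrary bounded rewards, we give a Thompson sampling algorithm that attains their asymptotic bound and whose worst-case regret exceeds the exact minimax regret by only $O(K\log^2 n)$, for $K$ arms and horizon $n$. It is therefore minimax optimal including the leading constant. A second algorithm is an explicit anytime index policy. It attains the same asymptotic bound and is minimax optimal up to a universal factor for every continuous distorted risk functional. A change of algorithm is necessary: on $M+1\ge4$ letters, the worst-case regret of $\rho$-MTS is $n^{1-1/M}$ up to logarithmic factors, even for the expected value.

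## 1 Introduction

In a $K$-armed bandit, a learner selects one of $K$ unknown distributions $\nu_1,\dots,\nu_K$ in each of $n$ rounds and receives a reward drawn from it. In the risk-averse version, arm $k$ is valued by a risk functional $\rho(\nu_k)$, such as CVaR or mean-variance. The regret is the expected total value lost to inferior arms.

A policy can be judged on a fixed instance as $n\to\infty$, where the best regret is an instance-dependent multiple of $\log n$. It can also be judged on the worst instance for the given $n$. The theory of risk-averse Thompson sampling has concentrated on the first criterion. Its bounds contain an $o(\log n)$ term that depends on the instance, and we show that this term can hide a polynomial loss under the second criterion. We then design Thompson sampling algorithms that are optimal under both.

### 1.1 Related Work

Lai and Robbins (1985) and Burnetas and Katehakis (1996) established the instance-dependent lower bound. Riou and Honda (2020) attained it by Dirichlet sampling for the mean of multinomial and bounded rewards, and Baudry et al. (2021) did so for CVaR. Chang and Tan (2022) extended the multinomial result to continuous functionals satisfying a dominance condition, and proposed a nonparametric variant, $\rho$-NPTS. Chang (2026) states asymptotic optimality without dominance for nonparametric samplers, assuming bounded densities and a unique optimal arm. These guarantees are for fixed instances, and our proofs do not rely on them.

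For the mean, several policies are both asymptotically optimal and minimax optimal up to a constant factor. Ménard and Garivier (2017) treated exponential families. Garivier et al. (2022) treated all laws on $[0,1]$ by switching well-sampled arms to the MOSS index of Audibert and Bubeck (2009). Jin et al. (2021) treated Gaussian rewards by clipping a Thompson sample at a MOSS index. We borrow both switching and clipping. For CVaR, Wang, Kallus and Sun (2023) attained the minimax rate up to logarithmic factors.

We know of no earlier policy with both guarantees for general risk functionals. Nor do we know of one with both exact leading constants, even for the mean.

### 1.2 Contributions

- We prove tail bounds for a Dirichlet sample whose prior atom is chosen optimistically. They require no dominance, finite alphabet or density, and the lower bound is uniform over all instances and functionals (Lemmas 1 and 2).
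- We show that, for every continuous $\rho$, the algorithm $\rho$-HTS attains the asymptotic bound of Chang and Tan with worst-case regret $1+o(1)$ times the minimax regret (Theorem 2 and Corollary 1).
- We give an explicit anytime algorithm, $\rho$-CTS, with the same asymptotic bound. It has the optimal worst-case order for all the continuous functionals tabulated by Chang and Tan (Theorem 3 and Corollary 2).
- We determine the worst-case exponent of $\rho$-MTS over Lipschitz functionals (Theorem 4).

### 1.3 Preliminaries

Rewards lie in a known compact set $C$, which may be finite. After rescaling, $\{0,1\}\subseteq C\subseteq[0,1]$. Let $\mathcal P$ be the set of probability measures on $C$. Write $F_\mu$ for the CDF of $\mu$ and $\hat\mu_s$ for the empirical law of $s$ independent draws from $\mu$. Besides total variation $\mathrm{TV}$, we use the Kolmogorov–Smirnov distance, the Wasserstein distance and the Hellinger angle:
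$$D_\infty(\mu,\eta)=\sup|F_\mu-F_\eta|,\qquad D_W(\mu,\eta)=\int_0^1|F_\mu-F_\eta|,\qquad H(\mu,\eta)=\arccos\int\sqrt{d\mu\,d\eta}.$$
They satisfy $D_W\le D_\infty\le\mathrm{TV}\le\sin H$. The distance $D_W$ metrises weak convergence, and $(\mathcal P,D_W)$ is compact.

We use the following standard facts.

- $\mathrm{KL}\ge2\,\mathrm{TV}^2$ (Pinsker), and $\mathrm{KL}$ is weakly lower-semicontinuous (Posner 1975).
- $\mathbb P(D_\infty(\hat\mu_s,\mu)>u)\le2e^{-2su^2}$ (the DKW inequality; Massart 1990).
- A sample of size $s$ on $m$ letters has at most $(s+1)^{m-1}$ possible empirical laws $\hat p$, called *types*. Each has probability at most $e^{-s\mathrm{KL}(\hat p,p)}$ under $p$.

### 1.4 Paper Outline

Sections 2 and 3 introduce moduli of continuity, the sampled scores and their tail bounds. Sections 4 and 5 define the problem and give the lower bound. Sections 6 and 7 present the algorithms and their regret bounds. Complete proofs are in the supplementary material.

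## 2 Continuous Risk Functionals

Throughout, $\rho:\mathcal P\to\mathbb R$ is nonconstant and *continuous*, meaning weakly continuous. For finite $C$ this is ordinary continuity on the simplex. Put $B=\max\rho-\min\rho$ and
$$\mathcal K_{\inf}^\rho(\mu,r)=\inf\{\mathrm{KL}(\mu,\eta):\eta\in\mathcal P,\ \rho(\eta)\ge r\}.$$
By compactness and lower semicontinuity, this nondecreasing function of $r$ is left-continuous, and it is positive for $r>\rho(\mu)$.

**Definition 1.** A *modulus* is a nondecreasing subadditive function $\psi$ on $[0,\infty)$ that is positive on $(0,\infty)$ and has $\psi(0)=\psi(0+)=0$. It is a *deviation modulus* of $\rho$ if, for all $\mu\in\mathcal P$, $s\ge1$ and $u>0$,
$$\mathbb P\big(|\rho(\hat\mu_s)-\rho(\mu)|>\psi(u)\big)\le3e^{-su^2}.$$

Every modulus satisfies $\psi(\lambda u)\le\lceil\lambda\rceil\psi(u)$. Define
$$\omega(u)=\sup_{D_W(\mu,\eta)\le u}|\rho(\mu)-\rho(\eta)|,\qquad \omega_H(u)=\sup_{H(\mu,\eta)\le u}|\rho(\mu)-\rho(\eta)|.$$
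Both are moduli. They vanish at $0+$ by uniform continuity. They are subadditive because both distances have geodesics in $\mathcal P$: mixtures for $D_W$, and great-circle arcs between root densities for $H$.

### Examples of Deviation Moduli

A continuous nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$ defines the continuous *distorted risk functional*
$$\rho_g(\mu)=\int_0^1g(1-F_\mu(x))\,dx.$$
Let $\omega_g$ be the usual modulus of continuity of $\theta\mapsto g(\sin^2\theta)$ on $[0,\pi/2]$.

**Proposition 1.** *The following are deviation moduli:*

*(a) $\omega$, for every $\rho$, and $u\mapsto Lu$ if $\rho$ is $L$-Lipschitz for $D_\infty$;*

*(b) $3\omega_g$, if $\rho=\rho_g$;*

*(c) $u\mapsto\omega_H(2\sqrt{M+1}\,u)$, if $|C|=M+1$.*

The Lipschitz case includes mean-variance, semi-variance, entropic risk, and the regularised Sharpe and Sortino ratios. Each is a smooth function of finitely many expectations of functions of bounded variation.

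## 3 Optimistic Dirichlet Scores

For $s\ge1$, put $\varepsilon_s=(\log(s+1)/s)^{1/3}$ and $m_s=\lceil1/\varepsilon_s\rceil$.

**Definition 2.** Given observations $X=(X_1,\dots,X_s)$, draw $(W_0,\dots,W_s)\sim\mathrm{Dir}(1,\dots,1)$ independently of $X$. The *score* is
$$Y_s=\max_{\xi\in\mathcal P}\rho\Big(W_0\xi+\sum_{i=1}^sW_i\delta_{X_i}\Big)+\omega(3\varepsilon_s).$$
With no observations, $Y_0=\max\rho$.

If $\rho$ is monotone for stochastic order, then $\xi=\delta_1$ is a maximiser, and $Y_s$ is the $\rho$-NPTS sample plus a vanishing bonus. If $\rho$ is quasi-convex, as mean-variance is, it suffices to search over point masses. Optimising the prior measure is the idea behind the imprecise Dirichlet process (Benavoli et al. 2015).

In the next two lemmas, the $X_i$ are independent draws from an arbitrary $\mu\in\mathcal P$.

### Tail Upper Bound

**Lemma 1.** *For $s\ge2$ there is an event $\Gamma_s$, determined by $X$, with $\mathbb P(\Gamma_s^c)\le(s+1)^{-1/\varepsilon_s}$. On $\Gamma_s$, for all $r$,*
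$$\mathbb P(Y_s\ge r\mid X)\le m_ss^{m_s}\exp\Big(-(s-1)\Big[\mathcal K^\rho_{\inf}\big(\mu,r-2\omega(3\varepsilon_s)\big)-\varepsilon_s\log\frac e{\varepsilon_s}\Big]\Big).$$

### Tail Lower Bound

**Lemma 2.** *Let $P_s=\mathbb P(Y_s\ge\rho(\mu)\mid X)$. Then $\sum_{s\ge0}\mathbb E[1/P_s-1]\le1$.*

Lemma 2 takes the place of dominance. Its bound depends on neither $\mu$, $\rho$ nor $C$, which is what a worst-case analysis needs.

## 4 Problem Formulation

Fix $K\ge2$. For $\nu\in\mathcal P^K$, put $r_k=\rho(\nu_k)$. In the analysis, arm $1$ denotes an optimal arm, which need not be unique, and $\Delta_k=r_1-r_k$. Let $A_t$ be the arm pulled in round $t$, and let $T_k(n)$ count the pulls of arm $k$ in $n$ rounds. The regret, worst-case regret and minimax regret are
$$\mathcal R_\nu(\pi,n)=\sum_k\Delta_k\mathbb E[T_k(n)],\qquad\overline{\mathcal R}(\pi,n)=\sup_\nu\mathcal R_\nu(\pi,n),\qquad\mathcal R^*(n)=\inf_\pi\overline{\mathcal R}(\pi,n).$$
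Following Chang and Tan, we call a policy, or a sequence of policies indexed by the horizon, *asymptotically optimal* if for every $\nu$,
$$\mathcal R_\nu(\pi,n)\le\mathcal L(\nu)\log n+o(\log n),\qquad\mathcal L(\nu)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathcal K^\rho_{\inf}(\nu_k,r_1)}.\tag{1}$$
Here $1/\infty=0$. Their main theorem is (1) for $\rho$-MTS, with $C$ finite and under their dominance condition.

**Remark 1.** The change-of-measure lower bound uses the strict constraint $\rho(\eta)>r_1$, which gives the right limit of $\mathcal K^\rho_{\inf}(\nu_k,\cdot)$ at $r_1$. It matches (1) whenever these monotone functions are continuous at $r_1$. For each $\nu_k$, this excludes at most countably many values of $r_1$. At those values we prove (1), but do not claim that its constant is the smallest possible.

## 5 Lower Bound

The worst-case lower bound is a two-point argument, expressed through the Hellinger modulus as in Donoho and Liu (1991).

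**Theorem 1.** *For $n\ge K$,*
$$\mathcal R^*(n)\ge\frac n{192}\,\omega_H\big(\sqrt{K/n}\big)\ge\frac{B\sqrt{Kn}}{500}.$$

## 6 The $\rho$-HTS and $\rho$-CTS Algorithms

Let $Y_k(t)$ be a score drawn afresh in round $t$ from the $T_k(t-1)$ rewards of arm $k$. Let $\hat\nu_{k,s}$ be the empirical law of its first $s$ rewards.

### 6.1 $\rho$-Handover-TS ($\rho$-HTS)

This algorithm uses Thompson sampling to dispose of clearly inferior arms. It leaves the choice among nearly tied arms to a base policy $\pi$.

> **Algorithm 1: $\rho$-HTS$(\pi,N)$.** The inputs are a $K$-armed policy $\pi$ and a bound $N\ge3$ on the horizon. Set $\ell=\lceil\log^2N\rceil$ and $\delta=\omega(1/\sqrt{\log N})$. An arm is *open* until it has been pulled $\ell$ times, and *closed* afterwards. In round $t$:
>
> 1. Give each open arm the index $Y_k(t)+5\delta$, and each closed arm the index $v_k=\rho(\hat\nu_{k,\ell})$.
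> 2. If some open arm attains the largest index, pull such an arm.
> 3. Otherwise, *hand over*:
>    - Let $S$ be the set of closed arms whose index is within $2\delta$ of the largest.
>    - Start a fresh copy of $\pi$ if this is the first handover or $S$ has changed since the last one.
>    - Ask $\pi$ for an arm $a$. Pull $a$ if $a\in S$, and pull $\min S$ otherwise.
>    - Report the reward to $\pi$ as a reward of $a$.

The anytime version, $\rho$-HTS$(\pi)$, draws $\zeta$ uniformly from $[0,1]$ once. For $j=1,2,\dots$, it runs a fresh copy of $\rho$-HTS$(\pi,N_j)$ for
$$N_j=\big\lceil\exp\exp\big((j+\zeta)^2\big)\big\rceil$$
rounds. The usual deterministic restart schedules lose constant factors (Besson and Kaufmann 2018). The random shift avoids that loss.

### 6.2 $\rho$-Clipped-TS ($\rho$-CTS)

This algorithm needs neither a horizon nor a base policy.

> **Algorithm 2: $\rho$-CTS.** The input is a deviation modulus $\psi$. Pull each arm once. In round $t>K$:
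>
> 1. For each $k$, let $s$ be the largest power of two with $s\le T_k(t-1)$, and set
> $$U_k(t)=\rho(\hat\nu_{k,s})+\psi\Big(\sqrt{\tfrac2s\log_+\tfrac t{Ks}}\Big).$$
> 2. Pull an arm maximising $\theta_k(t)=\min\{Y_k(t),U_k(t)\}$.

## 7 Regret Analysis

**Theorem 2.** *Let $\rho$ be any continuous risk functional and $\pi$ any policy.*

*(a) For all $n\le N$,*
$$\overline{\mathcal R}(\rho\text{-HTS}(\pi,N),n)\le\overline{\mathcal R}(\pi,n)+BK(\log^2N+3).$$

*(b) For every $\nu$ and $\gamma>0$ there is a constant $c$, independent of $\pi$ and $N$, such that for all $n\le N$,*
$$\mathcal R_\nu(\rho\text{-HTS}(\pi,N),n)\le(\mathcal L(\nu)+\gamma)\log n+c.$$

*(c) The anytime policy $\rho$-HTS$(\pi)$ is asymptotically optimal, and as $n\to\infty$,*
$$\overline{\mathcal R}(\rho\text{-HTS}(\pi),n)\le(1+o(1))\,\overline{\mathcal R}(\pi,n).$$

Choose $\pi_n$ with $\overline{\mathcal R}(\pi_n,n)\le\mathcal R^*(n)+B$. Parts (a) and (b), together with Theorem 1, give our main conclusion.

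**Corollary 1.** *For every continuous $\rho$, the policies $\rho$-HTS$(\pi_n,n)$ satisfy (1) on every instance. For $n\ge\max\{K,3\}$, their worst-case regret is at most*
$$\mathcal R^*(n)+BK(\log^2n+4)\le\Big(1+500(\log^2n+4)\sqrt{K/n}\Big)\mathcal R^*(n).$$

The policy $\pi_n$ exists by the definition of $\mathcal R^*$, but it is not explicit in general. The next theorem gives explicit rates.

**Theorem 3.** *For every continuous $\rho$ and every deviation modulus $\psi$, the policy $\rho$-CTS is asymptotically optimal. For $n\ge K$,*
$$\overline{\mathcal R}(\rho\text{-CTS},n)\le42\,n\,\psi\big(\sqrt{K/n}\big)+BK.$$

**Corollary 2.** *Let $n\ge K$ and take $\psi$ from Proposition 1.*

*(a) If $\rho$ is $L$-Lipschitz for $D_\infty$, then $\overline{\mathcal R}(\rho\text{-CTS},n)\le43L\sqrt{Kn}$.*

*(b) For every continuous distorted risk functional,*
$$\tfrac1{192}\,n\,\omega_g\big(\sqrt{K/n}\big)\le\mathcal R^*(n)\le\overline{\mathcal R}(\rho_g\text{-CTS},n)\le129\,n\,\omega_g\big(\sqrt{K/n}\big).$$

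*(c) If $|C|=M+1$, then $\overline{\mathcal R}(\rho\text{-CTS},n)\le c\sqrt M\,\mathcal R^*(n)$ for every continuous $\rho$, with $c$ universal.*

| Risk functional | $g(x)$ | Order of the minimax regret |
|---|---|---|
| Expectation | $x$ | $\sqrt{Kn}$ |
| CVaR, tail mass $\tau$ | $\min\{x/\tau,1\}$ or $(x-1+\tau)_+/\tau$ | $\min\{n,\sqrt{Kn/\tau}\}$ |
| Proportional hazard, $0<p<1$ | $x^p$ | $n(K/n)^{\min\{p,1/2\}}$ |
| Lookback, $0<q\le1/2$ | $x^q(1-q\log x)$ | $n(K/n)^q\log(en/K)$ |
| Lookback, $1/2<q<1$ | $x^q(1-q\log x)$ | $\sqrt{Kn}$ |

*Table 1: Rates attained by $\rho$-CTS together with (1). The constants in the last two rows depend on $q$.*

We now compare with $\rho$-MTS. That algorithm pulls each arm once. It then samples each arm's probability vector from its posterior under the uniform prior, and pulls the arm whose sample has the largest value of $\rho$.

**Theorem 4.** *Let $|C|=M+1$ with $M\ge3$, and let $n\ge K$. If $\rho$ is Lipschitz on the simplex, then*
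$$\overline{\mathcal R}(\rho\text{-MTS},n)\le c\,n^{1-1/M}\log^{3/2}n.$$
*If $\rho$ is the expectation and $K=2$, then*
$$\overline{\mathcal R}(\rho\text{-MTS},n)\ge c'\,n^{1-1/M}.$$
*The constants $c,c'>0$ do not depend on $n$.*

**Remark 2.** The expectation satisfies all the hypotheses of Chang and Tan's theorem. Thus, even in their setting, our algorithms reduce the worst-case regret from order $n^{1-1/M}$ to order $\sqrt n$ while keeping (1). The loss of $\rho$-MTS comes from the small prior mass near the optimal arm, an effect studied in other models by Liu and Li (2016).

*Proof Outline for Theorems 2 and 3.* Lemma 3 below counts the pulls in which an inferior arm has a high score, and produces the constant $\mathcal L(\nu)$. Lemma 4 shows that low scores cost each arm at most one round in expectation, on every instance. In $\rho$-HTS, the set $S$ therefore settles after at most $K$ expected handovers, apart from a rare estimation failure. The remaining handovers form a single run of $\pi$. In $\rho$-CTS, the same lemma reduces the worst-case analysis to that of the indices $U_k$.

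We generate the rewards from a table $X=(X_{k,i})$ drawn in advance, where $X_{k,i}$ is the $i$th reward of arm $k$. Both lemmas hold for any policy that draws the scores afresh in each round.

**Lemma 3.** *If $0<\kappa<\mathcal K^\rho_{\inf}(\nu_k,r)$, there is $c=c(\rho,\nu_k,r,\kappa)$ such that for all $n$,*
$$\mathbb E\,\#\{t\le n:A_t=k,\ Y_k(t)\ge r\}\le\frac{\log n}\kappa+c.$$

An event $O_t$ is an *opportunity* for arm $k$ if it has two properties. First, it is determined by the table, the earlier rounds and the other arms' draws in round $t$. Second, $O_t\cap\{Y_k(t)\ge r_k\}\subseteq\{A_t=k\}$. The opportunity is *missed* if it occurs and $A_t\ne k$.

**Lemma 4.** *For any sequence $(O_t)$ of opportunities for arm $k$, the expected number missed is at most $1$.*

## 8 Conclusion

For continuous risk functionals of bounded rewards, the asymptotic bound (1) can be attained at no first-order cost in worst-case regret. Attaining the exact minimax constant requires a near-minimax base policy, and computing one efficiently for general $\rho$ remains open. We have also not optimised the bonus $\omega(3\varepsilon_s)$, which may be conservative at moderate horizons.

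## References

- Agrawal, R. 2020. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory* 66.
- Agrawal, S.; Goyal, N. 2013. Further optimal regret bounds for Thompson sampling. *AISTATS*.
- Audibert, J.-Y.; Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.
- Baudry, D.; Gautron, R.; Kaufmann, E.; Maillard, O.-A. 2021. Optimal Thompson sampling strategies for support-aware CVaR bandits. *ICML*.
- Benavoli, A.; Mangili, F.; Ruggeri, F.; Zaffalon, M. 2015. Imprecise Dirichlet process with application to the hypothesis test on the probability that $X\le Y$. *J. Stat. Theory Pract.* 9.
- Besson, L.; Kaufmann, E. 2018. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971.
- Burnetas, A.; Katehakis, M. 1996. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* 17.
- Chang, J. Q. L. 2026. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191.
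- Chang, J. Q. L.; Tan, V. Y. F. 2022. A unifying theory of Thompson sampling for continuous risk-averse bandits. *AAAI*. arXiv:2108.11345.
- Dempster, A. P. 1966. New methods for reasoning towards posterior distributions based on sample data. *Ann. Math. Statist.* 37.
- Donoho, D.; Liu, R. 1991. Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Garivier, A.; Hadiji, H.; Ménard, P.; Stoltz, G. 2022. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR* 23.
- Jin, T.; Xu, P.; Shi, J.; Xiao, X.; Gu, Q. 2021. MOTS: minimax optimal Thompson sampling. *ICML*.
- Lai, T. L.; Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Liu, C.-Y.; Li, L. 2016. On the prior sensitivity of Thompson sampling. *ALT*.
- Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
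- Ménard, P.; Garivier, A. 2017. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*.
- Posner, E. 1975. Random coding strategies for minimum entropy. *IEEE Trans. Inf. Theory* 21.
- Riou, C.; Honda, J. 2020. Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*.
- Wang, K.; Kallus, N.; Sun, W. 2023. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*.

# Supplementary Material

## A Proofs of Properties of Continuous Risk Functionals

*Proof of Proposition 1.* Part (a) follows from the DKW inequality.

For the other parts, let $h(a,b)=|\arcsin\sqrt a-\arcsin\sqrt b|$, the Hellinger angle between two Bernoulli laws. By Jensen's inequality, their relative entropy satisfies $\mathrm{kl}(a,b)\ge-2\log\cos h(a,b)\ge h(a,b)^2$. Let $\hat a$ be the mean of $s$ Bernoulli$(a)$ draws. Chernoff's bound gives $\mathbb P(h(\hat a,a)^2\ge y)\le2e^{-sy}$, so
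$$\mathbb E\,e^{sh(\hat a,a)^2/2}\le\int_0^\infty\min\{1,2z^{-2}\}\,dz=2\sqrt2<3.\tag{2}$$

(b) Put $h_x=h(1-F_{\hat\mu_s}(x),1-F_\mu(x))$ and $\bar h=\int_0^1h_x\,dx$. By Jensen's inequality and (2), $\mathbb P(\bar h>2u)\le3e^{-2su^2}$. When $\bar h\le2u$,
$$|\rho_g(\hat\mu_s)-\rho_g(\mu)|\le\int_0^1\omega_g(h_x)\,dx\le(1+\bar h/u)\,\omega_g(u)\le3\omega_g(u).$$

(c) Let $p,\hat p$ be the probability vectors of $\mu,\hat\mu_s$, and write $H=H(\hat\mu_s,\mu)\le\pi/2$. Then
$$H^2/2\le4\sin^2(H/2)=\sum_j\big(\sqrt{\hat p_j}-\sqrt{p_j}\big)^2\le\sum_jh(\hat p_j,p_j)^2.$$
If $H>2\sqrt{M+1}\,u$, the average of the $M+1$ terms on the right exceeds $2u^2$. By Jensen's inequality and (2), this has probability at most $3e^{-su^2}$. ∎

## B Proofs of Properties of Optimistic Dirichlet Scores

Like Riou and Honda (2020) and Chang (2026), we aggregate the weights on a grid. Write $\varepsilon=\varepsilon_s<1$ and $m=m_s$. Partition $[0,1]$ into $m$ intervals of equal length, and let $C_1,\dots,C_m$ be their intersections with $C$. If two laws have cell masses $p$ and $q$, a maximal coupling of their cells shows that
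$$\text{their distance }D_W\text{ is at most }\varepsilon+\mathrm{TV}(p,q).\tag{3}$$

Put $p_j=\mu(C_j)$. Let $s_j$ count the observations in $C_j$, and set
$$\hat p_j=s_j/s,\qquad J=\{j:s_j>0\},\qquad\tau=\mathrm{TV}(\hat p,p),\qquad Z_j=\sum_{i\ge1:X_i\in C_j}W_i.$$
Given $X$, the vector $(Z_j)_{j\in J}$ has the Dirichlet density
$$s!\prod_{j\in J}\frac{z_j^{s_j-1}}{(s_j-1)!}\quad\text{on }\Big\{z\ge0:\sum_jz_j\le1\Big\}.\tag{4}$$
Write $\mathrm{Mult}(q)=s!\prod_jq_j^{s_j}/s_j!$ for the probability of the observed counts under $q$. Since $s\varepsilon^3=\log(s+1)$ and $m-1<1/\varepsilon$,
$$(s+1)^{m-1}e^{-2s\varepsilon^2}\le(s+1)^{-1/\varepsilon}.\tag{5}$$

*Proof of Lemma 1.* Take $\Gamma_s=\{\tau\le\varepsilon\}$. Its probability bound follows from counting types, Pinsker's inequality and (5).

Suppose that $\Gamma_s$ holds and $Y_s\ge r$, and let $\xi$ be a maximiser in Definition 2. Put $a_j=\min\{p_j,\hat p_j\}$ and
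$$\eta=\frac1{1+\tau}\Big(W_0\xi+\sum_{j:p_j>0}(Z_j+p_j-a_j)\,\mu(\cdot\mid C_j)\Big).$$
This is a probability measure, because $\sum_j(p_j-a_j)=\tau$. It is obtained from $W_0\xi+\sum_iW_i\delta_{X_i}$ by moving mass within cells and then making a change of total variation at most $\tau$. The two measures are thus within $2\varepsilon$ in $D_W$, and so $\rho(\eta)\ge r-2\omega(3\varepsilon)$.

Dropping $W_0\xi$ and applying the log-sum inequality in each cell gives
$$\mathrm{KL}(\mu,\eta)\le\log(1+\tau)+\sum_jp_j\log\frac{p_j}{Z_j+p_j-a_j}\le\tau+\sum_{j\in J}a_j\log\frac{a_j}{Z_j}.$$
Let $\Lambda=\sum_{j\in J}\hat p_j\log(\hat p_j/Z_j)$. Both $a_j$ and $\hat p_j-a_j$ are at most $\hat p_j$, so
$$\Lambda\ge\sum_{j\in J}a_j\log\frac{a_j}{Z_j}+\sum_{j\in J}(\hat p_j-a_j)\log\frac{\hat p_j-a_j}{Z_j}\ge\sum_{j\in J}a_j\log\frac{a_j}{Z_j}+\tau\log\tau.$$
The last step is the log-sum inequality with $\sum_jZ_j\le1$. Since $\tau\log(e/\tau)$ increases on $[0,1]$, we obtain
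$$\Lambda\ge\mathcal K^\rho_{\inf}\big(\mu,r-2\omega(3\varepsilon)\big)-\varepsilon\log(e/\varepsilon).$$

It remains to bound the tail of $\Lambda$. Note that $(s-1)\hat p_j=s_j-\hat p_j$. Integrating against (4), and using $\Gamma(x)\le1/x$ on $(0,1]$,
$$\mathbb E\big[e^{(s-1)\Lambda}\mid X\big]=s!\prod_{j\in J}\hat p_j^{\,s_j-\hat p_j}\frac{\Gamma(\hat p_j)}{\Gamma(s_j)}\le s^m\,\mathrm{Mult}(\hat p)\prod_{j\in J}\hat p_j^{-\hat p_j}\le m\,s^m.$$
Markov's inequality completes the proof. ∎

*Proof of Lemma 2.* If $s=0$, then $P_s=1$. The same holds if $3\varepsilon\ge1$, since the bonus then equals $B$. Assume from now on that $\varepsilon<1/3$.

**Case 1: $\tau\le\varepsilon$.** By (3), $D_W(\hat\mu_s,\mu)\le2\varepsilon$. Take $\xi=\delta_1$ and label the observations in increasing order. The sums $V_i=W_1+\dots+W_i$ are distributed as the order statistics of $s$ uniform variables. The sampled measure is within $\max_i|V_i-i/s|$ of $\hat\mu_s$ in $D_W$. By the DKW inequality,
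$$1-P_s\le2e^{-2s\varepsilon^2}\le2(s+1)^{-6},$$
so $1/P_s-1\le4(s+1)^{-6}$.

**Case 2: $\tau>\varepsilon$.** Put $\lambda=\varepsilon/\tau$ and $q=(1-\lambda)p+\lambda\hat p$, so that $\mathrm{TV}(q,p)=\varepsilon$.

Suppose that $Z_j\le q_j$ for all $j$. The numbers $(q_j-Z_j)/W_0$ are nonnegative, sum to one and vanish when $C_j$ is empty. They are therefore the cell masses of some $\xi\in\mathcal P$. With this $\xi$, the sampled measure has cell masses $q$, and (3) gives $Y_s\ge\rho(\mu)$.

The box $\prod_{j\in J}[0,q_j]$ lies in the domain of (4). Integrating over it gives
$$P_s\ge\mathbb P(Z_j\le q_j\text{ for all }j\mid X)=\mathrm{Mult}(q).$$
(Box integrals of this kind appear in Riou and Honda (2020). Expressing a multinomial likelihood as the coverage probability of a random set goes back to Dempster (1966).)

By convexity, $\mathrm{KL}(\hat p,q)\le(1-\lambda)\mathrm{KL}(\hat p,p)$. Hence each type of positive probability in this case contributes to $\mathbb E[1/P_s]$ at most
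$$\frac{\mathrm{Mult}(p)}{\mathrm{Mult}(q)}=e^{-s[\mathrm{KL}(\hat p,p)-\mathrm{KL}(\hat p,q)]}\le e^{-2s\lambda\tau^2}\le e^{-2s\varepsilon^2}.$$
By (5), these types together contribute at most $(s+1)^{-3}$.

Finally, $\sum_{s\ge1}\big[(s+1)^{-3}+4(s+1)^{-6}\big]<1$. ∎

## C Proof of Lower Bound

*Proof of Theorem 1.* Put $u=\sqrt{K/n}\le1$ and $l=\lfloor3n/(2K)\rfloor$. Take $\mu,\eta$ with $H(\mu,\eta)\le u/8$ and $\Delta=\rho(\eta)-\rho(\mu)>0$. Fix a policy.

When all arms have law $\mu$, some arm $k$ has $\mathbb E[T_k(n)]\le n/K$. By Markov's inequality, $\mathbb P(T_k(n)\le l)\ge1/3$. This event depends on arm $k$ only through its first $l$ rewards, and
$$\mathrm{TV}(\mu^{\otimes l},\eta^{\otimes l})\le\sqrt{1-\cos^{2l}H(\mu,\eta)}\le\sqrt l\,H(\mu,\eta)<1/6.$$
If the law of arm $k$ is changed to $\eta$, the event still has probability at least $1/6$. Since $n-l\ge n/4$, the regret is then at least $n\Delta/24$.

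Taking the supremum over $\mu$ and $\eta$ gives
$$\mathcal R^*(n)\ge n\,\omega_H(u/8)/24\ge n\,\omega_H(u)/192.$$
The second inequality of the theorem follows from $B=\omega_H(\pi/2)\le2.6\,\omega_H(u)/u$. ∎

## D Proof of Upper Bounds for $\rho$-HTS

*Proof of Lemma 3.* We have $\varepsilon_s\to0$ and $m_s\log s=o(s)$. By Lemma 1 and left-continuity, there is $s_0$ such that $\mathbb P(Y_s\ge r\mid X)\le e^{-\kappa s}$ on $\Gamma_s$ for all $s\ge s_0$. Split the rounds according to $s=T_k(t-1)$.

- At most $s_0+1+\kappa^{-1}\log n$ pulls have $s<\max\{s_0,\kappa^{-1}\log n\}$.
- Each value of $s$ accounts for at most one pull. So the pulls with $s\ge s_0$ for which $\Gamma_s$ fails contribute at most $\sum_{s\ge s_0}\mathbb P(\Gamma_s^c)<\infty$.
- In each remaining round, $Y_k(t)\ge r$ has conditional probability at most $1/n$. These rounds contribute at most $1$. ∎

*Proof of Lemma 4.* We use the comparison of Agrawal and Goyal (2013). Let $P_s$ be as in Lemma 2 for arm $k$, and let $O_{t,s}=O_t\cap\{T_k(t-1)=s\}$. Because the draw is fresh,
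$$\mathbb P(O_{t,s},A_t\ne k\mid X)\le(1-P_s)\,\mathbb P(O_{t,s}\mid X)\le\frac{1-P_s}{P_s}\,\mathbb P(O_{t,s},A_t=k\mid X).$$
For fixed $s$, the events on the right are disjoint as $t$ varies. Therefore
$$\mathbb E\big[\#\{t:O_{t,s}\text{ occurs},\ A_t\ne k\}\mid X\big]\le1/P_s-1.\tag{6}$$
Sum over $s$ and apply Lemma 2. ∎

*Proof of Theorem 2.* Define $v_k=\rho(\hat\nu_{k,\ell})$ from the table for every arm, whether or not that arm is ever closed. Put
$$E=\{|v_k-r_k|\le\delta\text{ for all }k\},\qquad S^*=\{k:v_k\ge\max_jv_j-2\delta\}.$$
By the DKW inequality, $\mathbb P(E^c)\le2K/N^2$. So $E^c$ contributes at most $BK$ to the regret. On $E$, we have $1\in S^*$, and $\Delta_k\le4\delta$ for every $k\in S^*$.

A handover has $S=S^*$ exactly when all arms of $S^*$ are closed. Call it *late* in that case and *early* otherwise. All handovers after a late one are late, so the late handovers use a single fresh copy of $\pi$.

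**Early handovers.** Let $O^k_t$ be the event that

- arm $k$ is open,
- every other open arm has index less than $r_k+5\delta$, and
- every closed arm has index at most $r_k+5\delta$.

This is an opportunity for arm $k$.

In an early handover on $E$, some $k\in S^*$ is open. The largest closed index is at most $r_1+\delta\le r_k+5\delta$, and every open index is strictly smaller than the largest closed index. Thus $O^k_t$ is missed. By Lemma 4, applied to each arm, early handovers on $E$ contribute at most $BK$ to the regret.

**Late handovers.** Draw the Dirichlet weights in advance for every round, arm and sample size. Let $\mathcal G$ be generated by these weights and the first $\ell$ rewards of every arm. Then $E$ and $S^*$ are $\mathcal G$-measurable.

A handover pulls a closed arm, so it changes neither a closed index nor the data of an open arm. By induction on $t$, the times of the handovers and their sets $S$ are $\mathcal G$-measurable. In particular, so is the number $n'\le n$ of late handovers.

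All rewards received in handovers lie beyond position $\ell$ in the table. Given $\mathcal G$, the late handovers are therefore a run of $\pi$ for $n'$ rounds on the instance
$$\nu'_a=\nu_a\quad(a\in S^*),\qquad\nu'_a=\nu_{\min S^*}\quad(a\notin S^*).$$
On $E$, the best value in $\nu'$ is $r_1$. Hence the conditional regret of the late handovers is $\mathcal R_{\nu'}(\pi,n')\le\overline{\mathcal R}(\pi,n)$.

**Part (a).** Open arms are pulled at most $K\ell$ times. Adding the contributions gives $\overline{\mathcal R}(\pi,n)+BK(\ell+2)$, which proves (a).

**Part (b).** By left-continuity, choose $r<r_1$ above the values of all inferior arms, and numbers $0<\kappa_k<\mathcal K^\rho_{\inf}(\nu_k,r)$, such that
$$\sum_{k:\Delta_k>0}\Delta_k/\kappa_k\le\mathcal L(\nu)+\gamma.$$
Choose $N_0$ such that $6\delta\le r_1-r$ whenever $N\ge N_0$. For $N<N_0$ the regret is at most $BN_0$, so assume $N\ge N_0$.

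On $E$, the set $S^*$ now contains only optimal arms, so late handovers cost nothing. Consider a pull of an open inferior arm $k$ on $E$.

- If its index is at least $r_1-\delta$, then $Y_k(t)\ge r_1-6\delta\ge r$. Lemma 3 counts these pulls.
- Otherwise, all indices are below $r_1-\delta\le v_1$. So arm $1$ is open and $O^1_t$ is missed. Lemma 4 counts these pulls.

Adding the $2BK$ from $E^c$ and the early handovers proves (b).

**Part (c).** Let $n$ be large and put $y=\log\log n$. Call the run of the $j$th copy *epoch $j$*. An epoch completed before round $n$ has $(j+\zeta)^2\le y$. Hence at most $\sqrt y+1$ epochs have begun by round $n$, and each of them has
$$\log N_j\le1+e^{(\sqrt y+1)^2}=(\log n)^{1+o(1)}.$$

Call a completed epoch *long* if $(j+\zeta)^2>y-y^{1/4}$, and *short* otherwise. Since $\zeta$ is uniform, the expected number of long epochs is at most
$$\sqrt y-\sqrt{y-y^{1/4}}\le y^{-1/4}.$$
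A short epoch has $\log N_j\le1+e^{-y^{1/4}}\log n$. Uniformly in $\zeta$, the short epochs therefore satisfy $\sum N_j\le n^{o(1)}$ and $\sum\log N_j=o(\log n)$.

Condition on $\zeta$, apply (a) to the current epoch and the long epochs, and average over $\zeta$. Uniformly in $\nu$, the regret is at most
$$(1+y^{-1/4})\big(\overline{\mathcal R}(\pi,n)+BK(\log n)^{2+o(1)}\big)+Bn^{o(1)}.$$
By Theorem 1, this is $(1+o(1))\overline{\mathcal R}(\pi,n)$.

Applying (b) to every epoch instead bounds the regret on a fixed $\nu$ by
$$(\mathcal L(\nu)+\gamma)\big(1+y^{-1/4}+o(1)\big)\log n+c(\sqrt y+1).$$
Since $\gamma$ is arbitrary, (1) follows. ∎

## E Proof of Upper Bounds for $\rho$-CTS

*Proof of Theorem 3.* For $t>K$, the event
$$\max_{k\ne1}\theta_k(t)<\min\{r_1,U_1(t)\}$$
is an opportunity for arm $1$. By Lemma 4, the missed opportunities and the first $K$ rounds together cost at most $BK$. In every other round with $A_t\ne1$,
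$$\min\{Y_{A_t}(t),U_{A_t}(t)\}\ge\min\{r_1,U_1(t)\}.\tag{7}$$

Below, $t$ ranges over $K<t\le n$ and $s$ over powers of two. Comparison with an integral gives $\sum_sse^{-su^2}\le2/u^2$. By subadditivity of $\psi$ and Definition 1,
$$\mathbb E\,\#\{t:r_1-U_1(t)>\psi(u)\}\le\sum_s3e^{-su^2}\sum_{t}\min\{1,(Ks/t)^2\}\le\frac{12K}{u^2}.\tag{8}$$

**Asymptotic bound.** Fix $u>0$. In a round satisfying (7) and not counted in (8), we have $Y_{A_t}(t)\ge r_1-\psi(u)$. Apply Lemma 3 to each inferior arm and let $n\to\infty$. Letting $u\to0$ and using left-continuity gives (1).

**Worst-case bound.** Write $U_{A_t}(t)=r_{A_t}+e_t+b_t$, where $e_t$ is the estimation error and $b_t$ is the $\psi$ term. By (7),
$$\Delta_{A_t}\le(r_1-U_1(t))_++(e_t)_++b_t.$$
Each estimate $\rho(\hat\nu_{k,s})$ is used for at most $s$ pulls of arm $k$. Hence
$$\mathbb E\,\#\{t:e_t>\psi(u)\}\le K\sum_s3se^{-su^2}\le6K/u^2.\tag{9}$$

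Put $u_0=\sqrt{K/n}$ and $\psi_0=\psi(u_0)$. Since $\psi(ju_0)\le j\psi_0$, every real $x$ satisfies
$$x_+\le\psi_0\Big(1+\sum_{j\ge1}\mathbb I\{x>\psi(ju_0)\}\Big).$$
With (8) and (9), this gives
$$\mathbb E\sum_t(r_1-U_1(t))_+\le\Big(1+12\sum_jj^{-2}\Big)n\psi_0\le21n\psi_0,\qquad\mathbb E\sum_t(e_t)_+\le11n\psi_0.$$

For the last term, put $z_s=n/(Ks)$. At sample size $s$, the term $b_t$ vanishes unless $z_s>1$. In that case
$$b_t\le\psi\big(u_0\sqrt{2z_s\log z_s}\big)\le\psi_0\big(1+1.22z_s^{3/4}\big),$$
because $\log z\le(2/e)\sqrt z$. Summing two geometric series,
$$\sum_tb_t\le n\psi_0\sum_{s:z_s>1}\big(z_s^{-1}+1.22z_s^{-1/4}\big)\le10n\psi_0.$$
The three terms total at most $42n\psi_0$. ∎

*Proof of Corollary 2.* For (a), use $B\le L$ and $K\le\sqrt{Kn}$.

For (b), laws on $\{0,1\}$ show that $\omega_H\ge\omega_g$, so Theorem 1 gives the lower bound. Also $B=1=\omega_g(\pi/2)\le2.6\,\omega_g(u_0)/u_0$. Thus $BK\le nu_0\le3n\,\omega_g(u_0)$, and Theorem 3 gives the upper bound.

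For (c), use $\psi\le\lceil2\sqrt{M+1}\rceil\,\omega_H$ and both inequalities of Theorem 1. ∎

*Verification of Table 1.* Put $G(\theta)=g(\sin^2\theta)$ and let $u\le1$.

For CVaR, $G$ is $2/\sqrt\tau$-Lipschitz and rises from $0$ to $1$ on an interval of length $\arcsin\sqrt\tau$. Hence $\omega_g(u)\asymp\min\{1,u/\sqrt\tau\}$.

For proportional hazard and Lookback, $G'(\theta)$ equals, respectively,
$$2p\cos\theta\,\sin^{2p-1}\theta\qquad\text{and}\qquad4q^2\cos\theta\,\sin^{2q-1}\theta\,\log(1/\sin\theta).$$
If the parameter is at most $1/2$, then $G$ is concave and $\omega_g(u)=G(u)$. Otherwise $G$ is Lipschitz and $\omega_g(u)\asymp u$, as it is for the expectation. ∎

## F Proof of Worst-Case Bounds for $\rho$-MTS

*Proof of Theorem 4.* It suffices to consider large $n$.

**Lower bound.** Let $\nu_1=\delta_1$ and $\nu_2=(1-\Delta)\delta_1+\Delta\delta_0$, with $\Delta\le1/2$. Let $1-\beta$ be the second largest letter of $C$. The *shortfall* of a sample is one minus its mean.

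After one pull, the shortfall of arm $1$ is at least $\beta$ times a $\mathrm{Beta}(M,2)$ variable. The probability that it is at most $x$ is therefore at most $(M+1)(x/\beta)^M$.

Suppose arm $2$ has $s$ rewards, of which $Q_s$ are zero. Its shortfall is at most a $\mathrm{Beta}(M+Q_s,s-Q_s+1)$ variable, whose $M$th moment is at most $((Q_s+2M)/s)^M$. Moreover, $\mathbb E[Q_s^M]=O(1+(s\Delta)^M)$.

For each $s\ge1$, compare a fresh sample of arm $1$ after one pull with a fresh sample of arm $2$ after $s$ pulls. By the preceding bounds, arm $1$ wins with probability at most
$$c_1(\Delta^M+s^{-M}),\tag{10}$$
where $c_1$ depends only on $C$. The algorithm performs exactly these comparisons until arm $1$ first wins.

Choose $s_0$ with $c_1\sum_{s>s_0}s^{-M}\le1/4$, and set $\Delta=(4c_1n)^{-1/M}$. Consider the event that the first $s_0$ rewards of arm $2$ equal $1$ and that arm $2$ wins the first $s_0$ comparisons. Its probability is at least some $c_2>0$ independent of $n$.

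Conditioning on this event makes $Q_s$ stochastically smaller, so (10) remains valid for $s>s_0$. By a union bound, with probability at least $c_2/2$, arm $2$ is pulled in all of rounds $2,\dots,n$. The regret is thus at least $c_2(n-1)\Delta/2$.

**Upper bound.** Identify laws with probability vectors, and scale $\rho$ to be $1$-Lipschitz for $\|\cdot\|_1$. For $1\le s\le n$, put
$$a=M+3,\qquad d_s=2\sqrt{2a\log n/s},\qquad E_{k,s}=\{s\,\mathrm{KL}(\hat\nu_{k,s},\nu_k)\le a\log n\}.$$
By counting types, all the events $E_{k,s}$ hold except with probability $O(n^{-2})$.

Relative to the uniform law on the simplex, the posterior of arm $k$ has the log-concave density
$$f(q)=\binom{s+M}M\mathrm{Mult}(q)\le(s+1)^Me^{-s\mathrm{KL}(\hat\nu_{k,s},q)}.$$
On $E_{k,s}$, Pinsker's inequality shows that the ball $\mathcal A=\{q:\|q-\nu_k\|_1\le d_s\}$ has posterior mass $1-O(n^{-3})$.

Fix an inferior arm $k$ and put $\epsilon=\Delta_k/2$. Let $P_s$ now denote the posterior probability that the sample of arm $1$ lies within $\epsilon$ of $\nu_1$. Take $f$ and $\mathcal A$ for arm $1$, and work on $E_{1,s}$.

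If $d_s\le\epsilon$, then $1/P_s-1=O(n^{-3})$. Otherwise put $\lambda=\epsilon/d_s$. Shrinking $\mathcal A$ towards $\nu_1$ and using log-concavity,
$$P_s\ge\lambda^M\int_{\mathcal A}f(\nu_1)^{1-\lambda}f(q)^\lambda\,dq\ge\lambda^M\frac{f(\nu_1)}{\max f}\int_{\mathcal A}f\ge\tfrac12\lambda^Me^{-s\mathrm{KL}(\hat\nu_{1,s},\nu_1)}.$$

R. Agrawal (2020) proved that, for any law $\mu$ on $M+1$ letters and $0\le x<1$,
$$\mathbb E\,e^{xs\mathrm{KL}(\hat\mu_s,\mu)}\le(1-x)^{-M}.$$
Taking $x=1-1/\log n$ gives
$$\mathbb E\big[e^{s\mathrm{KL}(\hat\nu_{1,s},\nu_1)};E_{1,s}\big]\le e^a\log^Mn.$$
Since $\sum_ss^{-M/2}<\infty$ for $M\ge3$, it follows that
$$\sum_{s\le n}\mathbb E[1/P_s-1;E_{1,s}]=O\big(\epsilon^{-M}\log^{3M/2}n\big).\tag{11}$$

Now consider a pull of arm $k$ after round $K$.

- Suppose its sampled value is at least $r_1-\epsilon$. Then its sample is at distance at least $\epsilon$ from $\nu_k$. Apart from $O(1)$ expected pulls, this requires $d_{T_k(t-1)}\ge\epsilon$, which allows $O(\epsilon^{-2}\log n)$ pulls.
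- Otherwise, every arm other than arm $1$ has sampled value below $r_1-\epsilon$. A sample of arm $1$ within $\epsilon$ of $\nu_1$ would then have won. The proof of (6) applies with this success event, so the expected number of such pulls is bounded by (11) plus $O(1)$.

Since $\Delta_k\le2$, we obtain $\Delta_k^M\,\mathbb E[T_k(n)]=O(\log^{3M/2}n)$, uniformly in $\nu$. Using $T_k(n)\le n$,
$$\Delta_k\mathbb E[T_k(n)]\le n^{1-1/M}\big(\Delta_k^M\,\mathbb E[T_k(n)]\big)^{1/M}=O\big(n^{1-1/M}\log^{3/2}n\big).$$
Summing over $k$ completes the proof. ∎
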